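# REFLEXIVITY AND THE EXISTENCE OF SUFFICIENT OPTIMALITY CONDITIONS IN VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**RÉSUMÉ.** On considère un problème d'optimisation vectorielle sur un espace de Banach $X$. Les données sont à valeurs dans des espaces réflexifs et ont des dérivées uniformément continues au voisinage d'un point admissible, intérieur à la contrainte ensembliste. Si $X$ n'est pas réflexif, une perturbation plate en ce point suffit toujours à en détruire l'optimalité : aucune condition suffisante portant sur les seules dérivées en ce point ne peut donc être satisfaite. Inversement, tout espace réflexif porte un problème quadratique convexe de ce type qui vérifie une condition suffisante du second ordre. La démonstration repose sur un principe du maximum.

**ABSTRACT.** Consider a vector optimization problem on a Banach space $X$. Assume that its data take values in reflexive spaces and have uniformly continuous derivatives near a feasible point interior to the set constraint. If $X$ is not reflexive, we show that the optimality of this point can always be destroyed by a $C^\infty$ perturbation of the data which vanishes there to infinite order. Hence no sufficient condition involving only the derivatives at the point, of whatever order, can be satisfied. Conversely, every reflexive space carries a convex quadratic problem of this kind which satisfies a second order sufficient condition. The proof rests on a maximum principle: a mapping with uniformly continuous derivative from a ball of a nonreflexive space into a reflexive space sends the ball into the closure of the image of the sphere.

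**1. Introduction.** In [Malivert, Prop. 4.3] a second order sufficient condition is proposed for nonconvex vector problems on a reflexive space $X$. We ask whether any condition of this nature can reach beyond reflexive spaces. At first sight reflexivity is not the relevant assumption. The positivity required there has to be made uniform (Example 1.1), and uniform positivity of one quadratic form makes $X$ isomorphic to a Hilbert space; see [Harder] for the analogous fact on Legendre forms. On the other hand, conditions in which the multiplier depends on the direction can be written in every Banach space [Bonnans/Shapiro], and second order conditions do apply in nonreflexive spaces when a set constraint supplies the curvature [Christof/Wachsmuth].

We prove that reflexivity is nevertheless the exact limit when the value spaces are reflexive, the data have uniformly continuous derivatives and the set constraint is inactive. On every reflexive space a second order sufficient condition holds for some such problem. On a nonreflexive space, not even the derivatives of all orders at a point can certify its optimality. We can also admit a $C^\infty$ equality constraint with surjective derivative and values in an arbitrary Banach space. The obstruction is then the nonreflexivity of the kernel of this derivative, which need not be a direct factor.

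The negative result comes from the "harmonic behaviour" of smooth mappings $F:X\to E$, that is, the density of $F(\partial U)$ in $F(\overline U)$ for bounded open sets $U$. This subject goes back to [Bonic/Frampton] and is surveyed in [Hájek/Johanis, Ch. 6]. For uniformly continuous derivatives the closest earlier results are the following. Harmonic behaviour holds if $E$ is superreflexive and $X$ is not, by composition with a bump function [Deville/Godefroy/Zizler, Ch. V]. It also holds if $E$ has finite cotype and $X$ does not [Deville/Matheron]. Neither covers arbitrary reflexive $E$ and nonreflexive $X$, and to our knowledge this case is new. We deduce it from a criterion on linear operators, which on balls also implies both earlier results.

Our proof borrows the approximation of bidual points by long averages from [Davie/Gamelin], and the use of iterated weak limits and their successive differences from [Kalton] and [Kalton/Randrianarivony]. Related bidual methods for smooth mappings appear in [Deville/Hájek] and [Choi/Hájek/Lee].

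The rest of this section fixes the terminology. Section 2 contains the maximum principle and Section 3 applies it to constrained problems. In Section 4 we construct the examples on reflexive spaces and state the resulting characterization.

All spaces are real Banach spaces, $B_X$ is the closed unit ball of $X$, and $L(X,E)$ is the space of continuous linear operators. Let $C\subset Y$ and $D\subset Z$ be closed convex cones with $C\ne Y$ and $\operatorname{int}C\neq\emptyset$. We write $C^*$, $D^*$ for the cones of continuous linear functionals which are nonnegative on them. Given a convex set $\Omega\subset X$ and *data* $F=(f,g,p):X\to Y\times Z\times W$, consider
$$\min\{f(x)\mid x\in S\},\qquad S=\{x\in\Omega\mid g(x)\in -D,\ p(x)=0\}.\tag{$\mathcal P$}$$
A point $x_0\in S$ is a *local weak minimum* if $f(x)-f(x_0)\notin-\operatorname{int}C$ for all $x\in S$ near $x_0$.

A mapping is *uniformly smooth* on an open set if it is bounded there and has a bounded, uniformly continuous Fréchet derivative. Mappings of class $C^2$, or with locally Hölder derivative, are uniformly smooth near each point. A $C^\infty$ mapping $R$ on $X$ is *flat at* $x_0$ if each derivative $R^{(j)}$, $j\ge0$, is bounded on $X$ and vanishes at $x_0$.

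We call $x_0\in S$ a *stable minimum* if it is a local weak minimum for the data $F+R$ whenever $R$ is flat at $x_0$. The data $F+R$ have the same order of differentiability as $F$ and the same derivatives at $x_0$. So a sufficient condition which, apart from such differentiability assumptions, involves only the value and the derivatives of the data at $x_0$ can hold only at a stable minimum.

**1.1 EXAMPLE.** For a scalar problem without constraints, the hypotheses of [Malivert, Prop. 4.3], read for nonzero directions, are $f'(x_0)=0$ and $\lim_{t\to0^+}t^{-2}[f(x_0+th)-f(x_0)]>0$ for $h\neq0$. On $\ell_2$ they are satisfied at $0$ by
$$f(x)=\sum_n\left(n^{-2}x_n^2-x_n^4\right).$$
But $f(2e_n/n)=-12/n^4$, where $(e_n)$ is the canonical basis. Thus the positivity assumption has to be strengthened, as it is in condition (SO) of Section 4.

Our perturbations will be produced by the following lemma, which requires no smoothness of the space.

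**1.2 LEMMA.** *Let $h_n\in X\setminus\{0\}$ satisfy $\|h_{n+1}\|\le\|h_n\|/2$, and let $v_n\in E$ satisfy $\|v_n\|=o(\|h_n\|^m)$ for every $m$. Then there is $R:X\to E$, flat at $0$, with $R(h_n)=v_n$ for all $n$.*

PROOF: Put $t_n=\|h_n\|$ and choose $x_n^*\in X^*$ of norm one with $x_n^*(h_n)=t_n$. Let $\chi:\mathbf R\to[0,1]$ be a $C^\infty$ function equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Set
$$\chi_n(x)=\chi(x_n^*(x)/t_n),\qquad \psi_n=\chi_n\prod_{i<n}(1-\chi_i).$$
Then $\chi_n(h_n)=1$, and $\chi_n$ vanishes on $(t_n/2)B_X$, which contains $h_l$ for $l>n$. Hence $\psi_n(h_n)=1$, $\psi_n(h_l)=0$ for $l\ne n$, and $\psi_n$ vanishes near $0$. By Leibniz's formula there are constants $c_j$, independent of $n$, such that
$$\sup_X\|\psi_n^{(j)}\|\le c_j\Big(\sum_{i\le n}t_i^{-1}\Big)^j\le c_j(2/t_n)^j.$$
Since $\sum_n\|v_n\|t_n^{-j}<\infty$ for every $j$, the series $R=\sum_n\psi_nv_n$ converges uniformly together with its derivatives of each order. Its sum has the required properties. $\square$

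**2. A maximum principle.** Until Theorem 2.4, $E$ is a dual space and $\xi\in B_{X^{**}}$ satisfies
$$T^{**}\xi\in E\quad\text{for every }T\in L(X,E).\tag{H}$$
If $E$ is reflexive, every $\xi$ satisfies (H).

**2.1 LEMMA.** *There is an ultrafilter $\mathcal U$ on $B_X$ along which $u\to\xi$ in the weak-star topology of $X^{**}$ and $\|Tu-T^{**}\xi\|\to0$ for every $T\in L(X,E)$.*

PROOF: Take $T_1,\dots,T_m\in L(X,E)$ and $x_1^*,\dots,x_l^*\in X^*$. By Goldstine's theorem and (H), the point $\big((T_i^{**}\xi)_i,(\xi(x_j^*))_j\big)$ of $E^m\times\mathbf R^l$ lies in the weak closure of the convex set $\{((T_iu)_i,(x_j^*(u))_j)\mid u\in B_X\}$. By Mazur's theorem it lies in the norm closure. Therefore the sets
$$\{u\in B_X\mid \|T_iu-T_i^{**}\xi\|<\varepsilon,\ |x_j^*(u)-\xi(x_j^*)|<\varepsilon\ \text{ for all }i,j\},\qquad\varepsilon>0,$$
are nonempty. As the finite families and $\varepsilon$ vary they form a filter base. Take for $\mathcal U$ an ultrafilter containing it. $\square$

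For a bounded mapping $\varphi$ from $(B_X)^n$ into $\mathbf R$ or $E$ we put
$$\operatorname{Lim}\varphi=\lim_{u_1}\cdots\lim_{u_n}\varphi(u_1,\dots,u_n).$$
Each limit is taken along $\mathcal U$, starting with $u_n$, and $E$ carries its weak-star topology. A property holds *almost everywhere* (a.e.) if its indicator function has $\operatorname{Lim}$ equal to $1$. The corresponding sets form an ultrafilter on $(B_X)^n$, and $\operatorname{Lim}$ is the limit along it. In particular:

- $\operatorname{Lim}$ is linear, respects a.e. inequalities, and satisfies $\|\operatorname{Lim}\varphi\|\le\operatorname{Lim}\|\varphi\|$.
- A real function is a.e. within any given $\varepsilon>0$ of its $\operatorname{Lim}$, and finitely many a.e. properties hold simultaneously at some point.
- $\operatorname{Lim}\varphi$ is unchanged if we delete a variable on which $\varphi$ does not depend, keeping the order of the others.

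Let $U\subset X$ be bounded and open, and let $F:U\to E$ be uniformly smooth. Put
$$d(z)=\operatorname{dist}(z,X\setminus U),\qquad \omega(t)=\sup\{\|F'(z)-F'(w)\|\mid z,w\in U,\ \|z-w\|\le t\}.$$
Then $\omega(t)\to0$ as $t\to0$, and
$$\|F(z+h)-F(z)-F'(z)h\|\le\|h\|\,\omega(\|h\|)\quad\text{if }\|h\|<d(z).\tag{2.1}$$
When forming limits we replace $F$ and $F'$ by $0$ outside $U$. Fix $x\in U$ and $s>0$, and define for $k\ge0$
$$z_k=x+s(u_1+\dots+u_k-u_{k+1}-\dots-u_{2k}),\qquad \beta_k=\operatorname{Lim}d(z_k),\qquad y_k=\operatorname{Lim}F(z_k).$$
Thus $z_0=x$ and $y_0=F(x)$. We show first that $y_k$ moves slowly, and then that $F(z_k)$ is close to $y_k$ in norm.

**2.2 LEMMA.** *We have $|\beta_{k+1}-\beta_k|\le2s$. If $\beta_k>2s$, then $\|y_{k+1}-y_k\|\le2s\,\omega(2s)$.*

PROOF: Write $z_{k+1}=z+s(u_{k+1}-u_{k+2})$, where $z$ is $z_k$ evaluated at the remaining $2k$ variables. Then $\operatorname{Lim}d(z)=\beta_k$ and $\operatorname{Lim}F(z)=y_k$. The first assertion follows because $d$ is $1$-Lipschitz. If $\beta_k>2s$, then $d(z)>2s$ a.e., and (2.1) gives
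$$\|F(z_{k+1})-F(z)-sF'(z)u_{k+1}+sF'(z)u_{k+2}\|\le2s\,\omega(2s)\quad\text{a.e.}$$
Delete the variable $u_{k+2}$ from $F'(z)u_{k+1}$, and the variable $u_{k+1}$ from $F'(z)u_{k+2}$. As these two variables are adjacent, we obtain the same function of $2k+1$ ordered variables. So the two terms have the same $\operatorname{Lim}$, and they cancel. $\square$

**2.3 LEMMA.** *If $\beta_k>2s$, then $\operatorname{Lim}\|F(z_k)-y_k\|\le4ks\,\omega(s)$.*

PROOF: Let $n=2k$ and, for $0\le i\le n$,
$$M_i(u_1,\dots,u_i)=\lim_{u_{i+1}}\cdots\lim_{u_n}F(z_k).$$
Then $M_n=F(z_k)$ and $M_0=y_k$. It is enough to prove that $\operatorname{Lim}\|M_i-M_{i-1}\|\le2s\,\omega(s)$ for $1\le i\le n$.

Write $z_k=w+\epsilon su_i$, where $\epsilon=\pm1$ and $w$ does not depend on $u_i$. We have $\operatorname{Lim}d(w)\ge\beta_k-s>s$. Hence almost every $(u_1,\dots,u_{i-1})$ has the property that $d(w)>s$ for almost every $(u_{i+1},\dots,u_n)$. Fix such a $(u_1,\dots,u_{i-1})$ and set
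$$b=\lim_{u_{i+1}}\cdots\lim_{u_n}F(w),\qquad Th=\lim_{u_{i+1}}\cdots\lim_{u_n}F'(w)h\quad(h\in X).$$
Then $b\in E$ and $T\in L(X,E)$, and neither depends on $u_i$. By (2.1),
$$\|M_i-b-\epsilon sTu_i\|\le s\,\omega(s)\quad\text{for every }u_i\in B_X.$$
Taking the limit in $u_i$ and using Lemma 2.1, we get $\|M_{i-1}-b-\epsilon sT^{**}\xi\|\le s\,\omega(s)$. Thus
$$\|M_i-M_{i-1}\|\le2s\,\omega(s)+s\|Tu_i-T^{**}\xi\|.$$
By Lemma 2.1 again, $\lim_{u_i}\|M_i-M_{i-1}\|\le2s\,\omega(s)$. This holds for almost every $(u_1,\dots,u_{i-1})$, which proves the claim. $\square$

The two lemmas together give
$$\beta_0,\dots,\beta_k>2s\quad\Longrightarrow\quad\operatorname{Lim}\|F(z_k)-F(x)\|\le6ks\,\omega(2s).\tag{2.2}$$
On the other hand, for every Banach space $X_1$ and every $A\in L(X,X_1)$,
$$\operatorname{Lim}\|A(z_k-x)\|\ge ks\,\operatorname{dist}(A^{**}\xi,X_1).\tag{2.3}$$
Indeed, for fixed $u_1,\dots,u_k$, the iterated weak-star limit of $A(z_k-x)$ in $X_1^{**}$ with respect to the other variables is $sA(u_1+\dots+u_k)-ksA^{**}\xi$, and the norm of $X_1^{**}$ is weak-star lower semicontinuous.

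**2.4 THEOREM.** *Let $E$ be a dual space, and suppose that some $\xi\in X^{**}\setminus X$ satisfies* (H). *Let $U\subset X$ be bounded and open, and let $F:\overline U\to E$ be continuous on $\overline U$ and uniformly smooth on $U$. Then $F(\partial U)$ is dense in $F(\overline U)$.*

PROOF: We may assume $\|\xi\|=1$. Put $\theta=\operatorname{dist}(\xi,X)>0$ and $\Delta=\operatorname{diam}U$. Let $x\in U$ and $0<s<d(x)/2$, so that $\beta_0>2s$. If $\beta_k>0$, then $z_k\in U$ a.e., and (2.3) for the identity of $X$ gives $ks\theta\le\Delta$. Hence there is a first $k\geq0$ with $\beta_{k+1}\le2s$. For this $k$, using Lemma 2.2,
$$\beta_0,\dots,\beta_k>2s,\qquad\beta_k\le4s,\qquad ks\le\Delta/\theta.$$
By (2.2), some value $z$ of $z_k$ satisfies
$$0<d(z)<5s,\qquad\|F(z)-F(x)\|\le6\Delta\theta^{-1}\omega(2s)+s.$$
Join $z$ to $X\setminus U$ by a segment of length less than $5s$, and let $b$ be the first point of this segment outside $U$. Then $b\in\partial U$ and $\|F(b)-F(z)\|\le5s\sup_U\|F'\|$. Letting $s\to0$ gives $\operatorname{dist}(F(x),F(\partial U))=0$. $\square$

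**2.5 COROLLARY.** *For $U$ and $F$ as in Theorem 2.4, $F(\partial U)$ is dense in $F(\overline U)$ in each of the following cases:*

(a) *$E$ is reflexive and $X$ is not;*

(b) *$E$ is a closed subspace of a weakly sequentially complete dual space, and $X$ is not weakly sequentially complete.*

PROOF: In case (a) take any $\xi\in X^{**}\setminus X$. In case (b) replace $E$ by the dual space containing it, and let $\xi$ be the weak-star limit of a weakly Cauchy sequence $(x_n)$ with no weak limit in $X$. For $T\in L(X,E)$ the sequence $(Tx_n)$ is weakly Cauchy, so it converges weakly in $E$. Its limit is $T^{**}\xi$, and (H) holds. $\square$

Case (b) includes $E=L^1(\mu)$, whose bidual is again an $L^1$ space.

**2.6 REMARK.** When $U$ is a ball, the two earlier results quoted in the introduction follow from Theorem 2.4. Let $\hat X$ and $\hat E$ be the ultrapowers along a free ultrafilter on $\mathbf N$. The induced mapping $\hat F$ is uniformly smooth on the corresponding ball of $\hat X$, and the distance from $F(x)$ to the image of the sphere is unchanged. If $E$ is superreflexive and $X$ is not, Corollary 2.5 (a) applies to $\hat F$. If $E$ has finite cotype and $X$ does not, then $\hat X$ contains a copy of $c_0$ by the Maurey–Pisier theorem, while $\hat E^{**}$ does not. Every operator from $\hat X$ into $\hat E^{**}$ is then compact on this copy, so any $\xi\in c_0^{**}\setminus c_0$ satisfies (H) for the dual space $\hat E^{**}$.

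Since $c_0$ has a $C^\infty$ bump function, uniform smoothness on $U$ cannot in general be replaced by its local version. For reflexive $E$, however, the presence of $c_0$ is the only obstacle. The argument adapts the one given for real functions in [Fabian/Whitfield/Zizler].

**2.7 COROLLARY.** *Let $E$ be reflexive, and let $X$ be a nonreflexive space with no subspace isomorphic to $c_0$. Let $U\subset X$ be bounded and open, and let $F:\overline U\to E$ be continuous and uniformly smooth near each point of $U$, for instance of class $C^2$ on $U$. Then $F(\partial U)$ is dense in $F(\overline U)$.*

PROOF: Suppose that $\delta=\operatorname{dist}(F(x),F(\partial U))>0$ for some $x\in U$. The set $\Gamma=\{z\in\overline U\mid\|F(z)-F(x)\|\le\delta/2\}$ is closed and contained in $U$. For a finite set $K\subset U$, let $\rho(K)>0$ be the supremum of those $r\le1$ for which each open ball of radius $r$ centred in $K$ lies in $U$ and $F$ is uniformly smooth on it.

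Put $K_0=\{x\}$. Given a finite set $K_n\subset\Gamma$, apply Corollary 2.5 (a) to the mapping $h\mapsto(F(z+h))_{z\in K_n}$, with values in a finite power of $E$. We obtain $h_n$ with
$$\|h_n\|=\rho(K_n)/2,\qquad\|F(z+h_n)-F(z)\|\le2^{-n-2}\delta\quad(z\in K_n).$$
Adding these estimates shows that $K_{n+1}=K_n\cup(K_n+h_n)$ is contained in $\Gamma$.

The finite subsums of $\sum h_n$ form a bounded set. As $X$ does not contain $c_0$, the series converges unconditionally [Bessaga/Pełczyński]. Hence $h_n\to0$, and the closure of $\bigcup_nK_n$ is a compact subset of $\Gamma\subset U$. Compactness gives $\inf_n\rho(K_n)>0$, which contradicts $h_n\to0$. $\square$

**3. Nonexistence of sufficient optimality conditions.** A sequence $h_n\to0$ of nonzero vectors will be called a *flat sequence* for $F$ at $x_0$ if
$$\|F(x_0+h_n)-F(x_0)\|=o(\|h_n\|^m)\quad\text{for every }m.$$
When all the value spaces are reflexive and $X$ is not, Corollary 2.5 provides such sequences. When $W$ is arbitrary we have to follow the set $\{p=0\}$, and the implicit function theorem gives no chart for it unless $\ker p'(x_0)$ is a direct factor. We use approximate polynomial parametrizations defined on $\ell_1$ instead. This requires two lemmas.

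**3.1 LEMMA.** *Suppose that $A\in L(V,X)$ is not weakly compact. There is $\theta>0$ with the following property. If $G$ is a uniformly smooth mapping from the ball $\{\|a\|<r\}$ of $V$ into a reflexive space, $0<t<r/2$ and $\varepsilon>0$, then some $a\in V$ satisfies*
$$\|a\|\le2t,\qquad\|Aa\|\ge\theta t,\qquad\|G(a)-G(0)\|\le\varepsilon.$$

PROOF: Since $A$ is not weakly compact, there is $\xi\in B_{V^{**}}$ with $A^{**}\xi\notin X$. Put $2\theta=\operatorname{dist}(A^{**}\xi,X)$. Apply the construction of Section 2 to $G$, with $x=0$ and $s=t/k$. For $j\le k$ we have $\|z_j\|\le2t$, so $\beta_j\ge r-2t>2s$ when $k$ is large. By (2.2) and (2.3),
$$\operatorname{Lim}\|G(z_k)-G(0)\|\le6t\,\omega(2t/k),\qquad\operatorname{Lim}\|Az_k\|\ge2\theta t.$$
For large $k$, almost every value $a$ of $z_k$ has the required properties. $\square$

**3.2 LEMMA.** *Let $p:X\to W$ be of class $C^\infty$ near $0$, with $p(0)=0$ and $p'(0)$ surjective. Let $A\in L(\ell_1,X)$ satisfy $p'(0)A=0$. For each $m\ge1$ there is a continuous polynomial $\sigma_m:\ell_1\to X$ such that, as $a\to0$,*
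$$\sigma_m(a)=Aa+O(\|a\|^2),\qquad p(\sigma_m(a))=O(\|a\|^{m+1}).$$

PROOF: Take $\sigma_1=A$. Given $\sigma_m$, Taylor's formula provides a continuous $(m+1)$-linear mapping $Q$ with
$$p(\sigma_m(a))=Q(a,\dots,a)+O(\|a\|^{m+2}).$$
By the open mapping theorem there is a bounded family of vectors $x_{i_0\dots i_m}\in X$ with $p'(0)x_{i_0\dots i_m}=Q(e_{i_0},\dots,e_{i_m})$. The absolutely convergent series
$$P(a)=\sum_{i_0,\dots,i_m}a_{i_0}\cdots a_{i_m}\,x_{i_0\dots i_m}$$
defines a continuous homogeneous polynomial of degree $m+1$, and $p'(0)P(a)=Q(a,\dots,a)$. Put $\sigma_{m+1}=\sigma_m-P$. As $p'$ is Lipschitz near $0$,
$$p(\sigma_{m+1}(a))=p(\sigma_m(a))-p'(0)P(a)+O(\|a\|^{m+2})=O(\|a\|^{m+2}).\qquad\square$$

The last part of the next theorem uses the error bound
$$\operatorname{dist}(x,S)\le\kappa\,[\operatorname{dist}(g(x),-D)+\|p(x)\|]\quad\text{for some }\kappa\text{ and all }x\text{ near }x_0.\tag{R}$$
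For $C^1$ constraints and $x_0\in S\cap\operatorname{int}\Omega$, it holds whenever $0$ is interior to the set $\{(g(x_0)+g'(x_0)h+z,\ p'(x_0)h)\mid h\in X,\ z\in D\}$ [Robinson].

**3.3 THEOREM.** *Let $x_0\in S\cap\operatorname{int}\Omega$, and let $F=(f,g,p)$ be uniformly smooth near $x_0$. Assume one of the following:*

(a) *$Y$, $Z$, $W$ are reflexive and $X$ is not;*

(b) *$Y$, $Z$, $W$ are closed subspaces of weakly sequentially complete dual spaces, and $X$ is not weakly sequentially complete;*

(c) *$Y$, $Z$ are reflexive, $p$ is of class $C^\infty$ near $x_0$, $p'(x_0)X$ is a direct factor of $W$ with a reflexive complement (for instance $p'(x_0)$ is surjective), and $\ker p'(x_0)$ is not reflexive.*

*Then:*

(i) *$F$ has a flat sequence $(h_n)$ at $x_0$.*

(ii) *There is $R$, flat at $x_0$, such that $x_0$ is not a local weak minimum for the data $F+R$.*

(iii) *If* (R) *holds, one can take $x_0+h_n\in S$ in* (i), *and perturb only $f$ in* (ii).

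PROOF: We may assume $x_0=0$.

(i) In cases (a) and (b), apply Corollary 2.5 to the ball of radius $1/n$. For large $n$ it gives $h_n$ with $\|h_n\|=1/n$ and $\|F(h_n)-F(0)\|\le2^{-n}$.

In case (c), write $W$ as a topological direct sum $W_1\oplus W_0$, with $W_1=p'(0)X$ and $W_0$ reflexive. Let $p_1$, $p_0$ be the components of $p$. By the Eberlein–Šmulian theorem, $\ker p'(0)$ contains a bounded sequence $(x_i)$ with no weakly convergent subsequence. The operator $A\in L(\ell_1,X)$ defined by $Ae_i=x_i$ is not weakly compact, and $p_1'(0)A=0$.

Fix $m$, and let $\sigma_m$ be given by Lemma 3.2 for $p_1$. The mapping $G=(f,g,p_0)\circ\sigma_m$ is uniformly smooth near $0$ and has values in a reflexive space. For small $t>0$, Lemma 3.1 yields $a\in\ell_1$ with
$$\|a\|\le2t,\qquad\|Aa\|\ge\theta t,\qquad\|G(a)-G(0)\|\le t^{m+1}.$$
Put $h=\sigma_m(a)$. As $t\to0$ we have
$$\theta t/2\le\|h\|=O(t),\qquad\|F(h)-F(0)\|=O(t^{m+1}),$$
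the component $p_1$ being estimated by Lemma 3.2. Taking $t$ small enough, we obtain $h_m$ with $0<\|h_m\|\le1/m$ and $\|F(h_m)-F(0)\|\le\|h_m\|^m$. This is a flat sequence.

(ii) Pass to a subsequence with $\|h_{n+1}\|\le\|h_n\|/2$, and fix $\bar c\in\operatorname{int}C$. Lemma 1.2 applies to
$$v_n=F(0)-F(h_n)-(\|h_n\|^n\bar c,\,0,\,0).$$
It gives $R$, flat at $0$, with
$$(F+R)(h_n)=(f(0)-\|h_n\|^n\bar c,\ g(0),\ 0).$$
For large $n$ we have $h_n\in\Omega$. So $h_n$ is feasible for the perturbed problem, and its objective value lies in $f(0)-\operatorname{int}C$.

(iii) Since $g(0)\in-D$ and $p(0)=0$, (R) gives $\operatorname{dist}(h_n,S)=O(\|F(h_n)-F(0)\|)$. Choose $k_n\in S$ with $\|k_n-h_n\|\le\operatorname{dist}(h_n,S)+\|h_n\|^n$. Then $\|k_n-h_n\|=o(\|h_n\|^m)$ for every $m$, and $\|k_n\|/\|h_n\|\to1$. As $F$ is Lipschitz near $0$, a tail of $(k_n)$ is a flat sequence. Now argue as in (ii), applying Lemma 1.2 to the vectors $f(0)-f(k_n)-\|k_n\|^n\bar c$ of $Y$. $\square$

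In the situation of (iii), $x_0$ is therefore not a strict local minimum of any order in the sense of [Jiménez]: there are no $\gamma>0$ and $m$ such that $\operatorname{dist}(f(x)-f(x_0),-C)\ge\gamma\|x-x_0\|^m$ for all $x\in S$ near $x_0$.

**3.4 REMARK.** The hypotheses of case (a) cannot be omitted. In each of the following problems $0$ is a stable minimum, and in the last two items $X$ is any nonreflexive space.

1. *Continuity of the derivative is not enough.* Let $X$ be $c_0$ with an equivalent Fréchet differentiable norm, and minimize the $C^1$ function $\|x\|^2$.
2. *Each value space must be restricted.* Take $Y=\mathbf R\times X$, $C=\{(r,x)\mid r\ge\|x\|\}$ and $f(x)=(0,x)$. Alternatively, take the real objective $f=0$ and use the same space, cone and mapping as $Z$, $D$ and $g$. Or take $f=0$, $W=X$ and $p(x)=x$.
3. *The point must be interior to $\Omega$.* With $\|x^*\|=1$, minimize $x^*$ on $\Omega=\{x\mid\|x\|\le2x^*(x)\}$, a convex cone with nonempty interior.

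**4. Second order conditions in reflexive spaces.** It remains to show that no reflexive space is excluded. Let $F$ be of class $C^2$ near $x_0\in S$. Denote by $\Lambda$ the set of multipliers $\ell=(\lambda^*,\mu^*,\nu^*)\in C^*\times D^*\times W^*$ such that $\|\ell\|\le1$, $\mu^*g(x_0)=0$ and $\ell F'(x_0)=0$. We use the condition
$$\exists\gamma>0\quad\forall h\in X\qquad\sup_{\ell\in\Lambda}\ell F''(x_0)(h,h)\ge\gamma\|h\|^2.\tag{SO}$$
This is a strong form of the classical condition with direction-dependent multipliers [Bonnans/Shapiro, § 3.3], and its sufficiency follows from the usual argument.

**4.1 PROPOSITION.** *If* (SO) *holds, then $x_0$ is a stable minimum.*

PROOF: Let $\tilde F=(\tilde f,\tilde g,\tilde p)=F+R$, with $R$ flat at $x_0$. By Taylor's formula,
$$\sup_{\ell\in\Lambda}\ell\,[\tilde F(x_0+h)-F(x_0)]\ge\frac\gamma2\|h\|^2-o(\|h\|^2)>0$$
for small $h\neq0$. If $x_0+h$ is feasible for $\tilde F$ and $\tilde f(x_0+h)-f(x_0)\in-C$, the left side is at most $0$. Hence no such $h\neq 0$ exists near $0$. $\square$

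**4.2 THEOREM.** *Let $X$ be reflexive. There are a reflexive space $Y$, a pointed closed convex cone $C\subset Y$ with nonempty interior, and a continuous quadratic mapping $f:X\to Y$, convex with respect to $C$, such that the problem of minimizing $f$ on $X$ satisfies* (SO) *at $0$.*

PROOF: Let $K$ be $B_{X^*}$ with the weak-star topology. For $x\in X$ let $\hat x\in\mathcal C(K)$ be the continuous function $x^*\mapsto x^*(x)$, and consider
$$M=\{\hat x^2\mid x\in B_X\}\cup\{1\}\subset\mathcal C(K).$$
Every sequence in $B_X$ has a subsequence $(x_n)$ converging weakly to some $x\in B_X$. Then $\hat x_n^2\to\hat x^2$ pointwise and boundedly, hence weakly in $\mathcal C(K)$ by dominated convergence. So $M$ is weakly compact, and by Krein's theorem so is its closed absolutely convex hull.

By [Davis/Figiel/Johnson/Pełczyński], every weakly compact absolutely convex set is contained in the image of the unit ball of a reflexive space under an injective continuous operator. After rescaling the norm, we obtain a reflexive space $Y$ and an injective $j\in L(Y,\mathcal C(K))$ such that $\|j\|\le1$, $M\subset j(Y)$ and $j^{-1}(M)$ is bounded.

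The cone $C=\{y\in Y\mid jy\ge0\}$ is closed, convex and pointed. It contains the ball of radius $1$ centred at $j^{-1}(1)$. Since $4\hat x\hat h=(\hat x+\hat h)^2-(\hat x-\hat h)^2$, the formula $b(x,h)=j^{-1}(\hat x\hat h)$ defines a bounded symmetric bilinear mapping into $Y$. Put $f(x)=b(x,x)$. This mapping is convex, because for $t\in[0,1]$
$$tf(x)+(1-t)f(h)-f(tx+(1-t)h)=t(1-t)f(x-h)\in C.$$

Given $h\in X$, choose $x^*\in K$ with $x^*(h)=\|h\|$ and set $\lambda^*y=(jy)(x^*)$. Then $\lambda^*\in C^*$ and $\|\lambda^*\|\le1$. As $f'(0)=0$, this functional belongs to $\Lambda$, and $\lambda^*f''(0)(h,h)=2\|h\|^2$. $\square$

We can now state the characterization.

**4.3 THEOREM.** *For a Banach space $X$ the following are equivalent:*

(i) *$X$ is reflexive.*

(ii) *Some problem $(\mathcal P)$ on $X$, with reflexive $Y$, $Z$, $W$ and data of class $C^2$, satisfies* (SO) *at a point of $S\cap\operatorname{int}\Omega$.*

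(iii) *Some problem $(\mathcal P)$ on $X$, with reflexive $Y$, $Z$, $W$, has a stable minimum in $\operatorname{int}\Omega$ near which its data are uniformly smooth.*

PROOF: Theorem 4.2, with $\Omega=X$ and $Z=W=\{0\}$, shows that (i) implies (ii). Proposition 4.1 shows that (ii) implies (iii). Case (a) of Theorem 3.3 shows that (iii) implies (i). $\square$

**4.4 REMARK.** This characterization belongs to problems with infinite dimensional values. The mapping of Theorem 4.2 satisfies $f(0)=0$ and $\|f(x)\|\ge1$ on the unit sphere. By Remark 2.6, its value space cannot be superreflexive, and in particular cannot be finite dimensional, unless $X$ is superreflexive. Moreover the multiplier must in general depend on the direction. If a single $\lambda^*$ gave (SO), then $\lambda^*f''(0)$ would be an inner product defining an equivalent norm on $X$.

## REFERENCES

1. Bessaga, C., Pełczyński, A., *On bases and unconditional convergence of series in Banach spaces*, Studia Math. **17** (1958), 151-164.
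2. Bonic, R., Frampton, J., *Smooth functions on Banach manifolds*, J. Math. Mech. **15** (1966), 877-898.
3. Bonnans, J.F., Shapiro, A., "Perturbation Analysis of Optimization Problems," Springer, New York, 2000.
4. Choi, Y.S., Hájek, P., Lee, H.J., *Extensions of smooth mappings into biduals and weak continuity*, Adv. Math. **234** (2013), 453-487.
5. Christof, C., Wachsmuth, G., *No-gap second-order conditions via a directional curvature functional*, SIAM J. Optim. **28** (2018); arXiv:1707.07579.
6. Davie, A.M., Gamelin, T.W., *A theorem on polynomial-star approximation*, Proc. Amer. Math. Soc. **106** (1989), 351-356.
7. Davis, W.J., Figiel, T., Johnson, W.B., Pełczyński, A., *Factoring weakly compact operators*, J. Funct. Anal. **17** (1974), 311-327.
8. Deville, R., Godefroy, G., Zizler, V., "Smoothness and Renormings in Banach Spaces," Longman, Harlow, 1993.
9. Deville, R., Hájek, P., *Smooth noncompact operators from $C(K)$, $K$ scattered*, Israel J. Math. **162** (2007), 29-56.
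10. Deville, R., Matheron, E., *Pyramidal vectors and smooth functions on Banach spaces*, Proc. Amer. Math. Soc. **128** (2000), 3601-3608.
11. Fabian, M., Whitfield, J.H.M., Zizler, V., *Norms with locally Lipschitzian derivatives*, Israel J. Math. **44** (1983), 262-276.
12. Hájek, P., Johanis, M., "Smooth Analysis in Banach Spaces," De Gruyter, Berlin, 2014.
13. Harder, F., *Legendre forms in reflexive Banach spaces*, Z. Anal. Anwend. **37** (2018), 377-388.
14. Jiménez, B., *Strict efficiency in vector optimization*, J. Math. Anal. Appl. **265** (2002), 264-284.
15. Kalton, N.J., *Coarse and uniform embeddings into reflexive spaces*, Quart. J. Math. **58** (2007), 393-414.
16. Kalton, N.J., Randrianarivony, N.L., *The coarse Lipschitz geometry of $\ell_p\oplus\ell_q$*, Math. Ann. **341** (2008), 223-237.
17. Malivert, C., *First and second order optimality conditions in vector optimization*, Ann. Sci. Math. Québec **14** (1990), 65-79.
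18. Robinson, S.M., *Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems*, SIAM J. Numer. Anal. **13** (1976), 497-513.
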